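\documentclass[aps,pre]{revtex4}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Dl}{D_{\rm lin}}
\newcommand{\pf}{\noindent\emph{Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The Sourlas code system above capacity: linear codes miss Shannon's bound on every binary-input symmetric channel, except the binary symmetric channel at rate one}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When the rate $R$ of a code exceeds the capacity $R_c$ of the channel, the decoding overlap is limited by Shannon's rate-distortion bound, which nonlinear codes attain. We ask whether Sourlas codes with arbitrary interactions, that is, binary linear encoders, attain it too. The question is settled for unbiased messages and all binary-input memoryless symmetric channels of positive capacity. At every $R>R_c$, the error probability of the message bits stays away from Shannon's value, uniformly over all linear codes and all decoders. The only exception is the binary symmetric channel at $R=1$. The proof is a rigorous cavity argument, and does not evaluate the gap in general. An explicit gap is obtained for channels with a unimodality property, which holds for the Gaussian channel but not for the binary symmetric channel. There the conditional entropy of each message bit is at most $\pi$ times its error probability. On every unimodal channel other than an erasure channel, the least error probability of linear codes is asymptotic to $(\ln2/\pi)(1-R_c/R)$ as $R\downarrow R_c$. It then exceeds Shannon's value by a diverging factor.
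\end{abstract}

\maketitle

\section{Introduction}

A receiver working above capacity cannot recover the whole message, but it may still recover most of it. Shannon \cite{Shannon} determined how much. Suppose that $N$ unbiased bits are sent in $M$ uses of a channel whose capacity is $R_c$ bits, and that $R=N/M>R_c$. Then the expected fraction of wrongly decoded bits is at least the number $\delta<1/2$ whose binary entropy, in bits, is $1-R_c/R$. This value is approached by compressing the message with loss and protecting the result with a good code. The compression step is nonlinear, whereas almost all codes in use are linear. Below capacity, linearity costs nothing on a symmetric channel \cite{Gallager}. We study what it costs above capacity.

The question arises naturally for the codes of Sourlas \cite{Sourlas}, which transmit products of message spins and are decoded by studying a spin glass. Codes with $K$-body interactions reach capacity as $K\to\infty$ \cite{KS,VSK}, but then their overlap with the message collapses once capacity is exceeded. Codes with $K=2$ lose their overlap gradually, and cascading codes combine several values of $K$ \cite{Kanter}. Huang and Zhou \cite{HZ} used the cavity method to follow the overlap of regular and irregular codes on the binary symmetric channel (BSC), on both sides of the Shannon point. They suggested mixing interaction orders as a route to an optimal code, and asked when such a mixture achieves capacity. Below capacity, irregular sparse graph codes are now well understood (see Ref.~\cite{KU}). Above it, one must ask whether any choice of interactions can reach the overlap $1-2\delta$.

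The answers known to us rest on special features of the problem. On a noiseless channel, a rank argument shows that linear encoders miss Shannon's bound \cite{Massey}. The same is true on the erasure channel, where Roozbehani and Polyanskiy obtain the error bound $(1-R_c/R)/2$ \cite[Proposition 3]{RP}. These arguments use the fact that each bit is either known or completely unknown. Wu \cite{Wu} recently solved the problem of Ancheta and Massey on linear lossy compression of biased bits. Through syndrome decoding, his result concerns errors in the \emph{transmitted} symbols on the BSC. The message bits of a Sourlas code need not be transmitted at all, and each may enter arbitrarily many interactions. Finally, there is one case in which the bound is known to be attained: uncoded transmission on the BSC \cite{GRV}.

We prove that this case is the only one (Theorem~\ref{th:main}). On every binary-input memoryless symmetric channel with $R_c>0$, and at every $R>R_c$, linear codes stay a positive distance from Shannon's bound, unless the channel is a BSC and $R=1$. No assumption is made on the length, the connectivity or the decoder. For unimodal channels, defined in Sec.~\ref{sec:model} and including the Gaussian channel, we also give an explicit bound (Theorem~\ref{th:pi}). If such a channel is not an erasure channel, this bound has the exact slope at capacity, which is $\ln2/\pi$ whatever the channel (Theorem~\ref{th:slope}).

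The idea of the first proof is as follows. A code attaining Shannon's bound must give almost every spin a local magnetization close to $\pm(1-2\delta)$. For a linear code, the sign of this magnetization relative to the message is a function of the noise alone. It must therefore change as the noise variables are resampled one at a time. We show that it cannot change through many small steps, so single couplings must be able to reverse it. Only a BSC can do this without producing other magnetizations as well.

Several tools are borrowed. We suppress correlations by revealing a few variables, as in Refs.~\cite{Montanari,RT}, and use the area identity of Ref.~\cite{AKtB}. The explicit bound uses Pr\'ekopa's theorem \cite{Prekopa}, which was applied to other error probabilities in Ref.~\cite{Conti}. The constant $\pi$ is known as a limiting ratio of entropy to error probability for a fixed constellation at high signal-to-noise ratio \cite{Alvarado}. Here it bounds that ratio for every linear code at every noise level. The matching construction is a form of superposition coding \cite{Cover}.

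Section~\ref{sec:model} sets up the model. Section~\ref{sec:cavity} develops the cavity estimates and a two-replica representation. The theorems are proved and discussed in Sec.~\ref{sec:results}, and Sec.~\ref{sec:con} lists what remains open.

\section{Model}
\label{sec:model}

The message $\xi$ is uniform on $\{\pm1\}^N$. A code is a list of nonempty sets $\partial a\subset\{1,\dots,N\}$, $a=1,\dots,M$. It transmits the couplings $\chi_a(\xi)$, where
\[
\chi_a(\sigma)=\prod_{i\in\partial a}\sigma_i .
\]
Every binary linear encoder has this form, once symbols that are constant have been deleted.

We describe a binary-input memoryless symmetric channel by its log-likelihood ratios \cite[Ch.~4]{RU}. The receiver sees $y_a=\chi_a(\xi)\Lambda_a$. The $\Lambda_a\in(-\infty,\infty]$ are independent of $\xi$ and of each other, and have a common law $\nu$ for which
\[
\mu(d\lambda)=e^{-\lambda/2}\nu(d\lambda)
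\]
is an even measure on $\mathbb R$. The value $\Lambda_a=\infty$ is a noiseless output. The channel is a BSC if $|\Lambda_a|$ is constant, and an erasure channel if $\Lambda_a\in\{0,\infty\}$.

We call the channel \emph{unimodal} if, apart from a possible atom at $0$, the measure $\mu$ has a density that is nonincreasing in $|\lambda|$. For the Gaussian channel with signal-to-noise ratio $s$, the law $\nu$ is normal with mean $2s$ and variance $4s$, so $\mu$ is a multiple of a centered Gaussian. This channel is therefore unimodal. So is every Gaussian channel with independent fading known to the receiver.

The posterior distribution is the Gibbs measure at the Nishimori temperature \cite{Nishimori},
\begin{equation}\label{eq:gibbs}
\Pr(\sigma|y)\propto\prod_a\bigl[1+\tanh(y_a/2)\chi_a(\sigma)\bigr].
\end{equation}
The least error probability for bit $i$ is $P_i=\E(1-|\langle\sigma_i\rangle|)/2$. We put $D=N^{-1}\sum_iP_i$, so that $1-2D$ is the largest mean overlap of any decoder. Define
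\[
\Dl(R)=\inf\{D:\ \text{linear codes with }N/M\ge R\}.
\]
Disjoint copies of a code have the same rate and the same $D$. Hence this is also the infimum over arbitrarily long codes of finite connectivity, if the connectivity is free to be chosen.

Entropies are in nats, while $R$ and $R_c$ are in bits. Let $h(q)=-q\ln q-(1-q)\ln(1-q)$. For $R>R_c>0$, define $\delta\in(0,1/2)$ by $h(\delta)=(1-R_c/R)\ln2$. Shannon's bound $D\ge\delta$ follows from
\begin{equation}\label{eq:shannon}
Nh(\delta)\le(N-MR_c)\ln2\le H(\xi|y)\le\sum_iH(\xi_i|y)\le Nh(D).
\end{equation}

\section{Cavity Method}
\label{sec:cavity}

In Secs.~\ref{sec:pin} and \ref{sec:resp} we assume that $0<R_c<R\le1$ and that Shannon's bound is approached. Thus there is a sequence of codes with
\begin{equation}\label{eq:hyp}
N/M\ge R,\qquad D\le\delta+g,\qquad 0<g\to0 .
\end{equation}
The symbols $O(\cdot)$ and $o(\cdot)$ refer to this sequence. Constants may depend on the channel, on $R$, and on the fixed parameters chosen below. The factor graphs are not assumed to be sparse or locally tree-like.

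\subsection{Decoding with revealed spins and couplings}
\label{sec:pin}

Set
\[
m_*=1-2\delta,\qquad L=h'(\delta)=\ln\frac{1-\delta}{\delta},\qquad c_1=2L+\frac4R,\qquad B=\frac{896\,c_1}{m_*^2(1-m_*^2)} .
\]
Let $S$ be the support of $\mu$. It is symmetric, and it is nonempty because $R_c<1$. Choose $\lambda_0<\infty$ so large that $(-\lambda_0,\lambda_0)$ contains at least $\min(3,|S|)$ points of $S$, and
\begin{equation}\label{eq:tail}
B\,\E\Bigl[h\bigl((1+e^{|\Lambda|})^{-1}\bigr);\ |\Lambda|>\lambda_0\Bigr]\le1 .
\end{equation}
A coupling is \emph{light} if $|\Lambda_a|\le\lambda_0$ and \emph{heavy} otherwise. Put $B_a=1$ in the first case and $B_a=B$ in the second.

We now help the receiver. For $0\le\tau\le1/B$ and $0\le\rho\le1$, reveal each $\chi_a(\xi)$ with probability $B_a\tau$ and each $\xi_i$ with probability $\rho$, using independent coins. Let $T$ be the set of revealed spins, and let $\Y=\Y_{\tau,\rho}$ be the whole observation, including $y$. Observations at different values of $\tau$ are coupled so that the revealed sets are nested.

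Write $m_i=\E[\xi_i|\Y]$. Let $\Gamma$ be the posterior covariance matrix, given $\Y$, of the $N+M$ variables $\sigma_i$ and $\chi_a(\sigma)$. Indices $i,j$ always denote spins, and $a,b$ denote couplings. Put
\[
v_{ia}=\bigl(\E[\xi_i|\Y,\chi_a(\xi)]-m_i\bigr)^2 .
\]
The Cauchy--Schwarz inequality gives $\E[v_{ia}|\Y]\ge\Gamma_{ia}^2$.

\begin{lemma}\label{lem:pin}
Under (\ref{eq:hyp}), there are $0<\tau\to0$ and $\rho\in[0,1/2]$, depending on the code, such that the following hold for both $\Y_{\tau,\rho}$ and $\Y_{2\tau,\rho}$:
\begin{enumerate}
\item[(i)] $\E\sum_{i\notin T}(|m_i|-m_*)^2=O(\tau N)$;
\item[(ii)] $\E\sum_{i,a}B_av_{ia}\le56c_1N$;
\item[(iii)] $\E\sum_{i\in\A}\sum_a\Gamma_{ia}^2=o(N)$ for any random sets of spins $\A$ with $\E|\A|=O(\tau N)$.
\end{enumerate}
Moreover, the magnetizations $m_i$ and $m_i'$ for these two observations satisfy
\begin{enumerate}
\item[(iv)] $\E\sum_i(m_i'-m_i)^2=O(\tau N)$.
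\end{enumerate}
\end{lemma}

\pf
Let $\Y^i$ be $\Y$ with the direct disclosure of $\xi_i$ left out. Define
\[
F(\tau,\rho)=\sum_iH(\xi_i|\Y^i),\qquad \Delta(\tau,\rho)=N[h(\delta)+Lg]-F(\tau,\rho).
\]
By (\ref{eq:shannon}) and concavity of $h$, we have $\Delta(0,0)\ge0$. Also, $\Delta$ is nondecreasing in both arguments.

The derivative of an expectation with respect to the probability of revealing one item is the mean change caused by revealing that item. In particular, $-\partial_\rho H(\xi|\Y)=F$. By (\ref{eq:tail}), the revealed couplings carry at most $M\tau(\ln2+1)\le2\tau N/R$ nats beyond $y$. Hence
\[
\int_0^1F(\tau,\rho)\,d\rho=H(\xi|\Y_{\tau,0})\ge Nh(\delta)-2\tau N/R .
\]
Monotonicity in $\rho$ now gives
\begin{equation}\label{eq:deficit}
\Delta(\tau,\rho)\le2N(Lg+2\tau/R)\le c_1\tau N\qquad(\tau\ge g,\ \rho\le1/2).
\end{equation}

Let $q_i$ be the posterior error probability of $\xi_i$ given $\Y^i$. Then $\sum_i\E q_i\le N(\delta+g)$. Since $h''\le-4$,
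\[
h(q_i)\le h(\delta)+L(q_i-\delta)-2(q_i-\delta)^2 ,
\]
and so $2\sum_i\E(q_i-\delta)^2\le\Delta$. For $i\notin T$ we have $|m_i|=1-2q_i$. Thus (i) holds whenever $\tau\ge g$ and $\rho\le1/2$.

By Pinsker's inequality, new information reduces the conditional entropy of a spin by at least half the mean square change in its magnetization. Together with (\ref{eq:deficit}), this gives (iv) in the same range. It also gives
\begin{equation}\label{eq:der1}
\partial_\rho\Delta\ge\frac12\E\sum_{i\ne j}\Gamma_{ij}^2,\qquad
\partial_\tau\Delta\ge\frac12\E\sum_{i,a}B_av_{ia}.
\end{equation}
Similarly, revealing $\chi_b$ reduces the variance of $\chi_a$ by at least $\Gamma_{ab}^2$ on average. Therefore $-\partial_\tau\E\sum_a\Gamma_{aa}\ge\E\sum_{a,b}\Gamma_{ab}^2$, and for every $\rho$,
\begin{equation}\label{eq:der2}
\int_0^{1/B}\E\sum_{a,b}\Gamma_{ab}^2\,d\tau\le M\le N/R .
\end{equation}

Let $k_0=\lfloor\log_4g^{-1/2}\rfloor$, which tends to infinity. The intervals $[s,4s]$ with $s=4^kg$ and $0\le k<k_0$ have disjoint interiors and lie in $[g,\sqrt g]$. Average (\ref{eq:der2}) over $\rho\in[0,1/2]$. One of these intervals contributes at most $N/(Rk_0)$, and we fix it.

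Choose $\tau$ uniformly in $[s,2s]$ and $\rho$ uniformly in $[0,1/2]$. At either $(\tau,\rho)$ or $(2\tau,\rho)$, Eqs.~(\ref{eq:deficit}) and (\ref{eq:der1}) and the choice of interval show that the three quantities
\[
\E\sum_{i\ne j}\Gamma_{ij}^2,\qquad \E\sum_{i,a}B_av_{ia},\qquad \E\sum_{a,b}\Gamma_{ab}^2
\]
have means at most $16c_1sN$, $8c_1N$ and $N/(Rk_0s)$, respectively. By Markov's inequality, for some $(\tau,\rho)$ all six are at most seven times these bounds. This proves (ii). The first quantity is then $O(\tau N)$, and the third is $o(N/\tau)$.

It remains to prove (iii). For matrices $U,V$ and the Frobenius norm,
\[
\|U^{\mathsf T}V\|^2=\operatorname{Tr}(UU^{\mathsf T}VV^{\mathsf T})\le\|U^{\mathsf T}U\|\,\|V^{\mathsf T}V\| .
\]
Since $\Gamma$ is a Gram matrix with diagonal entries at most one, every realization satisfies
\[
\sum_{i\in\A}\sum_a\Gamma_{ia}^2\le\Bigl(|\A|+\sum_{i\ne j}\Gamma_{ij}^2\Bigr)^{1/2}\Bigl(\sum_{a,b}\Gamma_{ab}^2\Bigr)^{1/2}.
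\]
By Cauchy--Schwarz, the expectation is at most $[O(\tau N)\,o(N/\tau)]^{1/2}=o(N)$.
\eop

\subsection{Response of a spin to one coupling}
\label{sec:resp}

Let $\Y$ be either observation of Lemma~\ref{lem:pin}. The \emph{pattern} $\mathcal S$ consists of the set of heavy couplings and the two revealed sets. Given $\mathcal S$, the variables $t_a=\tanh(\Lambda_a/2)$ are independent.

The gauge transformation $\sigma_i\to\sigma_i\xi_i$ turns the posterior into the measure proportional to $\prod_a[1+t_a\chi_a(\sigma)]$, restricted to configurations on which all revealed spins and couplings equal $+1$. It preserves the squared covariances. The magnetization of spin $i$ in the new measure is
\[
u_i=\xi_im_i .
\]
Hence, given $\mathcal S$, the quantity $u_i$ is a function of the $t_a$ alone. This is where linearity enters.

Fix $i\notin T$ and an unrevealed coupling $a$. Let $\langle\cdot\rangle_0$ be the cavity average in the new gauge, obtained by setting $t_a=0$. Put $z=\langle\chi_a\rangle_0$ and $w=\langle\sigma_i\chi_a\rangle_0-\langle\sigma_i\rangle_0z$. As functions of $t=t_a$,
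\begin{equation}\label{eq:cav}
u(t)=\frac{\langle\sigma_i\rangle_0+t\langle\sigma_i\chi_a\rangle_0}{1+zt},\qquad
u(t)-u(t')=\frac{w(t-t')}{(1+zt)(1+zt')},\qquad
|\Gamma_{ia}|=\frac{|w|(1-t^2)}{(1+zt)^2}.
\end{equation}
These formulas remain valid at $t=1$, because the all-plus configuration has positive weight and so $z>-1$. With $\theta=\tanh(\lambda_0/2)<1$, they imply
\begin{equation}\label{eq:comp}
|u(t)-u(t')|\le\frac{2|w|}{(1-\theta)^2},\qquad |\Gamma_{ia}|\ge\frac{|w|(1-\theta^2)}4\qquad(|t|,|t'|\le\theta).
\end{equation}

Fix $\eta\in(0,m_*/2]$. A value $u$ is \emph{good} if $\bigl||u|-m_*\bigr|\le\eta$. A spin $i\notin T$ is \emph{bad} if $u_i$ is not good. By Lemma~\ref{lem:pin}(i), the expected number of bad spins is $O(\tau N)$.

A light unrevealed coupling $a$ is \emph{decisive} for $i\notin T$ if $u(t)$ and $u(t')$ are good and of opposite signs for some $t,t'$ in the support of a light $t_a$. This property does not depend on the actual value of $t_a$. Let $n_i$ be the number of couplings decisive for $i$, with $n_i=0$ for $i\in T$.

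For a decisive coupling, (\ref{eq:comp}) gives $|w|\ge w_0:=m_*(1-\theta)^2/2$. Consequently $\Gamma_{ia}^2$ is bounded below by a positive constant, and
\begin{equation}\label{eq:sep}
|u(t)-u(t')|\ge w_0|t-t'|/4\qquad\text{for all }t,t'\in[-\theta,1].
\end{equation}
Note that $w_0$ does not depend on $\eta$.

\begin{lemma}\label{lem:dec}
For each fixed $\eta$, and for both observations of Lemma~\ref{lem:pin},
\[
\Bigl(\frac{1-m_*^2}4-o(1)\Bigr)N\le\E\sum_in_i=O(N).
\]
Moreover, $\E\sum_{i\in\A}n_i=o(N)$ whenever $\E|\A|=O(\tau N)$.
\end{lemma}

\pf
Since $n_i$ is at most a constant times $\sum_a\Gamma_{ia}^2$, the two upper bounds follow from Lemma~\ref{lem:pin}(ii) and (iii).

For the lower bound, let $G(u)=\max\{-1,\min\{1,2u/m_*\}\}$. This function is odd, has Lipschitz constant $2/m_*$, and equals $\pm1$ at good values. Given $\Y$, we have $G(u_i)=\xi_iG(m_i)$, whose variance is $G(m_i)^2(1-m_i^2)$. The pattern is part of $\Y$. So Lemma~\ref{lem:pin}(i) and $\rho\le1/2$ give
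\begin{equation}\label{eq:varlow}
\E\sum_{i\notin T}\Var\bigl(G(u_i)|\mathcal S\bigr)\ge\E\sum_{i\notin T}G(m_i)^2(1-m_i^2)\ge\Bigl(\frac{1-m_*^2}2-o(1)\Bigr)N .
\end{equation}

The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a function of independent variables by the sum of its expected variances in each variable separately. Write $\E_a$ and $\Var_a$ for mean and variance in $t_a$ alone, given $\mathcal S$. The left side of (\ref{eq:varlow}) is then at most $\E\sum_{i\notin T}\sum_a\Var_aG(u_i)$, the inner sum being over unrevealed couplings. There are three kinds of terms.

If $a$ is heavy, we use $v_{ia}=(u(t_a)-u(1))^2$ to get $\Var_aG(u_i)\le4m_*^{-2}\E_av_{ia}$. By Lemma~\ref{lem:pin}(ii), these terms contribute at most
\[
\frac{4}{m_*^2}\,\frac{56c_1N}{B}=\frac{(1-m_*^2)N}{4}.
\]

If $a$ is light and not decisive, write the variance as half the mean of $[G(u(t))-G(u(t'))]^2$ over two independent copies $t,t'$ of $t_a$. This difference vanishes when both values are good. By (\ref{eq:comp}), the variance is therefore at most a constant times $\E_a[\mathbf 1\{i\text{ bad}\}\Gamma_{ia}^2]$. By Lemma~\ref{lem:pin}(iii), these terms contribute $o(N)$.

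Each decisive coupling contributes at most one. Comparison with (\ref{eq:varlow}) completes the proof.
\eop

\subsection{Two replicas in an external field}

We now drop assumption (\ref{eq:hyp}) and return to the observation $y$. Fix a spin $i$, let $q=\Pr(\xi_i=1|y)$, and define
\begin{equation}\label{eq:E}
\mathcal E(x)=\E\min\{qe^{x/2},(1-q)e^{-x/2}\}.
\end{equation}
Up to a factor depending only on $x$, this is the error probability when $\xi_i$ has prior log-odds $x$. In particular $\mathcal E(0)=P_i$.

\begin{lemma}\label{lem:prek}
For every linear code on a unimodal channel, $\mathcal E(x)$ is even and nonincreasing in $|x|$.
\end{lemma}

\pf
Condition on the positions and values of the noiseless outputs. The message is then uniform on a coset of the group $\mathcal G$ of configurations with $\chi_a=1$ at those positions. If $\sigma_i$ is constant on this coset, the contribution to $\mathcal E$ is zero. Otherwise a gauge transformation maps the coset to $\mathcal G$, at worst replacing $x$ by $-x$. Split $\mathcal G$ into $\mathcal G_+$ and $\mathcal G_-$ according to $\sigma_i$, and put
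\[
Z_\pm(y)=\sum_{\sigma\in\mathcal G_\pm}\exp\Bigl(\frac12\sum_ay_a\chi_a(\sigma)\Bigr),
\]
where $a$ runs over the remaining positions. The contribution to $\mathcal E(x)$ is a constant times $\int\min\{e^{x/2}Z_+,e^{-x/2}Z_-\}\prod_a\mu(dy_a)$.

Write the minimum as the product divided by the maximum, and expand $Z_+Z_-$. This gives a sum over two replicas $\sigma\in\mathcal G_+$ and $\sigma'\in\mathcal G_-$ of
\begin{equation}\label{eq:two}
\int\frac{\exp\bigl(\frac12\sum_ay_a[\chi_a(\sigma)+\chi_a(\sigma')]\bigr)}{\max\{e^{x/2}Z_+(y),\,e^{-x/2}Z_-(y)\}}\prod_a\mu(dy_a).
\end{equation}
By unimodality, $\mu$ is a positive mixture of the point mass at $0$ and Lebesgue measures on centered intervals. It suffices to treat (\ref{eq:two}) with one such component in each coordinate.

The functions $\ln Z_\pm$ are convex, so the integrand is jointly log-concave in $(x,y)$. Pr\'ekopa's theorem \cite{Prekopa} states that integrating out some of the variables of a log-concave function leaves a log-concave function. Hence (\ref{eq:two}) is log-concave in $x$.

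The substitution $y_a\to y_a\chi_a(\sigma)\chi_a(\sigma')$ preserves the measure and the numerator. It exchanges $Z_+$ and $Z_-$, because multiplication by $\sigma\sigma'$ exchanges $\mathcal G_+$ and $\mathcal G_-$. Hence (\ref{eq:two}) is even in $x$. An even log-concave function is nonincreasing in $|x|$, and both evenness and this monotonicity survive sums and mixtures.
\eop

\section{Results and Discussions}
\label{sec:results}

\subsection{General symmetric channels}

\begin{theorem}\label{th:main}
Consider a binary-input memoryless symmetric channel with capacity $R_c>0$, and let $R>R_c$. Then $\Dl(R)=\delta$ if the channel is a BSC and $R=1$. In every other case, $\Dl(R)>\delta$.
\end{theorem}

\pf
On a BSC with flip rate $p<1/2$ and $R=1$, we have $\delta=p$, and uncoded transmission attains it.

Rates $R>1$ are handled by the usual rank argument. Let $\gamma(x)$ be the overlap allowed by Shannon's bound with $x$ bits of capacity per message bit. Thus $h((1-\gamma(x))/2)=(1-x)\ln2$ for $0\le x\le1$, and $\gamma(x)=1$ for $x\ge1$. This function is concave, is strictly concave on $[0,1]$, and vanishes at $0$.

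A spin that is not a product of some of the $\chi_a$ is independent of the transmitted word. The number $k$ of other spins is at most $M$. Shannon's bound applied to these $k$ spins limits their total overlap to $k\gamma(MR_c/k)\le M\gamma(R_c)$. Hence
\[
1-2\Dl(R)\le\gamma(R_c)/R<\gamma(R_c/R)=1-2\delta .
\]

Now let $R\le1$, exclude the BSC at $R=1$, and suppose that $\Dl(R)=\delta$. Then (\ref{eq:hyp}) holds for some sequence of codes. We contradict the lower bound of Lemma~\ref{lem:dec} in each of four cases, which exhaust the possibilities for $S$.

\emph{Case 1: $S=\{0\}$.} A light coupling has only one possible value, so none is decisive.

\emph{Case 2: $S=\{\pm\ell\}$ with $\ell>0$, and there are no noiseless outputs.} The channel is a BSC. Since $R<1$, its flip rate exceeds $\delta$, that is, $\ell<L$. Reversing $t_a$ multiplies each Gibbs weight by $e^{\pm\ell}$, so it changes $\ln[(1+u_i)/(1-u_i)]$ by at most $2\ell$. At $u_i=\pm m_*$ this logarithm equals $\pm L$. If $\eta$ is small enough, no coupling is decisive.

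\emph{Case 3: $|S|\ge3$.} Choose three intervals in $[-\theta,\theta]$, each having positive probability for a light $t_a$, at mutual distances at least $d>0$. Take $\eta<w_0d/8$.

Suppose that $a$ is decisive for $i$. By (\ref{eq:sep}), the values of $u$ at points of different intervals differ by more than $2\eta$. The good values form two intervals of length $2\eta$, so one of our three intervals contains no $t$ with $u(t)$ good. Thus $i$ is bad with probability bounded below over the choice of $t_a$. Since decisiveness does not depend on $t_a$, the last assertion of Lemma~\ref{lem:dec} gives
\[
\E\sum_in_i\le O(1)\,\E\sum_{i\text{ bad}}n_i=o(N).
\]

\emph{Case 4: $S=\{\pm\ell\}$ with $\ell>0$, and $\alpha=\Pr(\Lambda=\infty)>0$.} The third value of $t_a$ is now $1$. There $\Gamma_{ia}$ vanishes, so the argument of Case 3 does not apply. We compare the two observations of Lemma~\ref{lem:pin} instead.

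The heavy couplings are noiseless and act as revealed ones. Let $Q\subset Q'$ be the sets of heavy or revealed couplings at $\tau$ and at $2\tau$. Independently of the others, each coupling lies in $Q$ with probability $\alpha+(1-\alpha)\tau$, and in $Q'\setminus Q$ with probability $(1-\alpha)\tau$. Put $\alpha'=\Pr(a\in Q')$ and $t_0=\tanh(\ell/2)$.

Draw a light value $t_a=\pm t_0$ for every $a$, independently of $Q$ and $Q'$. Given these values and $T$, we may speak of $u_i$, $n_i$ and decisiveness \emph{at} any set of known couplings. Take $\eta<w_0\min(2t_0,1-t_0)/8$. Equation (\ref{eq:sep}) at the three points $-t_0,t_0,1$ shows that
\begin{equation}\label{eq:up}
\text{revealing a coupling that is decisive for $i$ makes $i$ bad.}
\end{equation}

First, decisiveness is stable:
\begin{equation}\label{eq:stab}
\E\,\#\{(i,a):\ a\notin Q',\ a\text{ is decisive for $i$ at $Q'$ but not at }Q\}=o(N).
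\end{equation}
To see this, let $\A$ consist of the spins that are bad at $Q$ or have $|u_i(Q')-u_i(Q)|\ge m_*$. By Lemma~\ref{lem:pin}(i) and (iv), $\E|\A|=O(\tau N)$. For a pair counted in (\ref{eq:stab}), at least one of the two values of $t_a$ puts $i$ in $\A$. Each value has probability at least $(1-t_0)/2$, and whether the pair is counted does not depend on $t_a$. So the left side of (\ref{eq:stab}) is $O(1)\,\E\sum_{i\in\A}n_i(Q')=o(N)$.

Next, let $X_i$ be the number of $a\in Q'$ that are decisive for $i$ at $Q'\setminus\{a\}$. Moving $a$ out of $Q'$ and using Lemma~\ref{lem:dec}, we find
\begin{equation}\label{eq:X}
\E\sum_iX_i=\frac{\alpha'}{1-\alpha'}\,\E\sum_in_i(Q')\ge cN
\end{equation}
far enough along the sequence, for some constant $c>0$. By (\ref{eq:up}), $X_i>0$ only if $i$ is bad at $Q'$.

Let $X_i^\circ$ count those of the $X_i$ couplings that lie in $Q'\setminus Q$. Write $X_i^\circ=V_i+U_i$, where $V_i$ counts the ones that are also decisive at $Q$. Moving $a$ out of $Q'$ again, (\ref{eq:stab}) gives $\E\sum_iU_i=o(\tau N)$.

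Given $Q$, $T$ and the $t_a$, the variable $V_i$ is dominated by a binomial variable with $n_i(Q)$ trials and success probability $\tau/(1-\tau)\le2\tau$. Hence
\[
\E\sum_iV_i\mathbf 1\{V_i\ge2\}\le2\tau\,\E\sum_in_i(Q)\min\{1,2\tau n_i(Q)\}=o(\tau N).
\]
For the last step, fix $\zeta>0$. Spins with $n_i(Q)\le\zeta/\tau$ contribute $\zeta\,O(N)$ to the expectation. The other spins have expected number $O(\tau N/\zeta)$, so they contribute $o(N)$ by Lemma~\ref{lem:dec}. Now let $\zeta\downarrow0$.

Since $X_i^\circ\mathbf 1\{X_i^\circ\ge2\}\le2U_i+V_i\mathbf 1\{V_i\ge2\}$, we have shown that
\[
\E\sum_iX_i^\circ\mathbf 1\{X_i^\circ\ge2\}=o(\tau N).
\]
But given $Q'$, $T$ and the $t_a$, the variable $X_i^\circ$ is binomial with $X_i$ trials and success probability $\kappa=(1-\alpha)\tau/\alpha'$. Because $0<\alpha<1$, this probability is of order $\tau$. Dividing by it gives
\[
\E\sum_iX_i\bigl[1-(1-\kappa)^{X_i-1}\bigr]=o(N).
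\]
For fixed $\zeta>0$, the bracket is bounded away from zero when $X_i>\zeta/\tau$. Such spins therefore contribute $o(N)$ to (\ref{eq:X}). The remaining spins contribute at most $\zeta/\tau$ times the expected number of bad spins, which makes $\zeta\,O(N)$ with a constant independent of $\zeta$. For small $\zeta$ this contradicts (\ref{eq:X}).
\eop

\subsection{Gaussian and other unimodal channels}

For $0\le P\le1/2$, put
\[
\Phi(P)=\pi P-4P\arctan(2P)+\ln(1+4P^2).
\]

\begin{theorem}\label{th:pi}
On a unimodal channel, every message bit of every linear code satisfies
\[
H(\xi_i|y)\le\Phi(P_i)\le\pi P_i .
\]
Consequently, for every $R>R_c$,
\begin{equation}\label{eq:lower}
\pi\Dl(R)\ge\Phi\bigl(\Dl(R)\bigr)\ge(1-R_c/R)\ln2 .
\end{equation}
\end{theorem}

\pf
Splitting the integral at $e^x=(1-q)/q$ verifies the identity
\[
h(q)=\int_{\mathbb R}\min\{qe^{x/2},(1-q)e^{-x/2}\}\frac{dx}{2\cosh(x/2)} .
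\]
Taking expectations gives
\begin{equation}\label{eq:HE}
H(\xi_i|y)=\int_{\mathbb R}\frac{\mathcal E(x)\,dx}{2\cosh(x/2)},\qquad\text{where}\quad\int_{\mathbb R}\frac{dx}{2\cosh(x/2)}=\pi .
\end{equation}
Lemma~\ref{lem:prek} gives $\mathcal E(x)\le P_i$. Since $\E q=1/2$, we also have $\mathcal E(x)\le e^{-|x|/2}/2$. Direct integration shows that
\[
\int_{\mathbb R}\min\{P,e^{-|x|/2}/2\}\frac{dx}{2\cosh(x/2)}=\Phi(P).
\]
This proves the first assertion. It also shows that $\Phi$ is increasing and concave. Thus $\sum_iH(\xi_i|y)\le N\Phi(D)$, and (\ref{eq:lower}) follows from (\ref{eq:shannon}).
\eop

\begin{theorem}\label{th:slope}
On a unimodal channel that is not an erasure channel,
\[
\lim_{R\downarrow R_c}\frac{\Dl(R)}{1-R_c/R}=\frac{\ln2}{\pi}.
\]
In particular, $\Dl(R)/\delta\to\infty$ as $R\downarrow R_c$.
\end{theorem}

\pf
Theorem~\ref{th:pi} gives the lower bound. For the upper bound, let $H^{(r)}$ and $P^{(r)}$ be the conditional entropy and the error probability of one unbiased bit sent $r$ times.

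Take $n$ blocks of $r$ positions. Repeat one message bit throughout each block, and multiply the resulting word, symbol by symbol, by a codeword of a linear code carrying $k$ further message bits. The whole encoder is linear. The receiver first decodes the $k$ bits, treating the repeated bits as noise. This defines a memoryless channel on blocks. By the chain rule, its mutual information for uniform input is
\[
I=rR_c-1+H^{(r)}/\ln2\quad\text{bits per block}.
\]

Random cosets of linear codes have vanishing block error at every rate below the mutual information for uniform input \cite[Sec.~6.2]{Gallager}. The coset shift is unnecessary here, since it only changes the signs of outputs. We may therefore take $k=nI-o(n)$ with vanishing block error. After removing this codeword, the receiver decodes each repeated bit with error probability $P^{(r)}+o(1)$. For the resulting code,
\[
N-R_cM=nH^{(r)}/\ln2+o(n),\qquad ND\le nP^{(r)}+o(n).
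\]

Both $N-R_cM$ and $ND$ are additive under disjoint union. Adjoining a linear code with rate tending to $R_c$ and vanishing block error changes each only by $o(M)$, and moves the total rate toward $R_c$. Hence
\begin{equation}\label{eq:upper}
\Dl(R)\le\frac{P^{(r)}}{H^{(r)}}(1-R_c/R)\ln2\qquad\text{for }R_c<R<R_c+\frac{H^{(r)}}{r\ln2}.
\end{equation}

It remains to show that $H^{(r)}/P^{(r)}\to\pi$ along even $r$. Let $\varphi$ be the characteristic function of $\mu/\mu(\mathbb R)$, which is real. For the repetition code, the function (\ref{eq:E}) is
\[
\mathcal E_r(x)=\frac12\int e^{-|x+\lambda|/2}\mu^{*r}(d\lambda)
=\frac{\mu(\mathbb R)^r}{4\pi}\int\frac{\varphi(\omega)^r\cos(\omega x)}{\omega^2+1/4}\,d\omega .
\]
The channel is unimodal and is not an erasure channel, so $\mu$ has a nonzero absolutely continuous part. Thus $|\varphi|$ is bounded away from one outside each neighborhood of $0$.

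For even $r$, the positive measure $\varphi^r\,d\omega/(\omega^2+1/4)$, once normalized, therefore concentrates at $0$. It follows that $\mathcal E_r(x)/\mathcal E_r(0)\to1$ for every $x$, and this ratio is at most one. Dominated convergence in (\ref{eq:HE}) gives $H^{(r)}/P^{(r)}\to\pi$.

The last assertion follows because $h(\delta)=(1-R_c/R)\ln2$ and $h(\delta)/\delta\to\infty$ as $\delta\to0$.
\eop

\subsection{Regular and irregular Sourlas codes}

Consider the setting of Ref.~\cite{HZ}, the BSC at $R=1/2$, where the Shannon point is $p_c\approx0.110$. For every flip rate $p\in(p_c,1/2)$, Theorem~\ref{th:main} places the overlap below Shannon's curve by a margin depending only on $p$. No mixture of interaction orders removes this margin, even if $K$ grows with $N$. Nor does any decoding temperature, or any other decoder that sees only the channel output.

On the Gaussian channel the margin is substantial. At $R_c/R=0.9$, Shannon's bound allows a bit error probability of about $0.0130$, whereas (\ref{eq:lower}) requires at least $0.0227$. At $R_c/R=0.99$ the two values are about $0.00086$ and $0.0022$. As a function of $R_c/R$, Shannon's overlap leaves the value one with zero slope. The best overlap of Sourlas codes leaves it with slope $2\ln2/\pi$.

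The codes that approach this slope are highly irregular. Most of their bits are decoded almost perfectly, and the errors fall on a small group of repeated bits. Taking disjoint copies makes their connectivity finite, though it depends on the accuracy required. We make no claim about their performance under belief propagation.

\section{Conclusions and Future Perspectives}
\label{sec:con}

We have determined when linear codes attain Shannon's bit-error bound above capacity, for unbiased messages on binary-input memoryless symmetric channels. They do so only on the BSC at rate one. For unimodal channels we have also bounded the loss explicitly. When such a channel is not an erasure channel, the bound is asymptotically exact near capacity.

Two questions are left open. The first is the value of $\Dl(R)$ at a fixed rate above capacity. Even on the Gaussian channel, our bounds (\ref{eq:lower}) and (\ref{eq:upper}) agree only in the limit $R\downarrow R_c$.

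The second is the size of the gap on the BSC for $R<1$, where we have proved only that it is positive. Theorem~\ref{th:pi} does not hold there as stated, since a single uncoded bit has $h(p)/p>\pi$ at $p=0.1$. It would be interesting to know whether it holds with a constant depending on $p$. That would show that $\Dl(R)/\delta$ diverges at capacity on this channel as well.

\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, IRE Nat. Conv. Rec. \textbf{7}, part 4, 142 (1959).
\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication} (Wiley, New York, 1968).
\bibitem{Sourlas} N. Sourlas, Nature \textbf{339}, 693 (1989).
\bibitem{KS} Y. Kabashima and D. Saad, Europhys. Lett. \textbf{45}, 97 (1999).
\bibitem{VSK} R. Vicente, D. Saad, and Y. Kabashima, Phys. Rev. E \textbf{60}, 5352 (1999).
\bibitem{Kanter} I. Kanter and D. Saad, Phys. Rev. E \textbf{61}, 2137 (2000).
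\bibitem{HZ} H. Huang and H. Zhou, \emph{Cavity approach to the Sourlas code system}, arXiv:0905.2817.
\bibitem{KU} S. Kudekar and R. Urbanke, \emph{Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation}, arXiv:2612.39978.
\bibitem{Massey} J. L. Massey, \emph{Joint source and channel coding}, in \emph{Communication Systems and Random Process Theory}, edited by J. K. Skwirzynski (Sijthoff and Noordhoff, 1978). The bound for linear compression is due to T. C. Ancheta.
\bibitem{RP} H. Roozbehani and Y. Polyanskiy, \emph{Low density majority codes and the problem of graceful degradation}, arXiv:1911.12263.
\bibitem{Wu} Y. Wu, \emph{Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta--Massey}, arXiv:2608.22837.
\bibitem{GRV} M. Gastpar, B. Rimoldi, and M. Vetterli, IEEE Trans. Inf. Theory \textbf{49}, 1147 (2003).
\bibitem{Montanari} A. Montanari, Eur. Trans. Telecommun. \textbf{19}, 385 (2008).
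\bibitem{RT} P. Raghavendra and N. Tan, in \emph{Proceedings of the 23rd ACM--SIAM Symposium on Discrete Algorithms} (2012), p. 373.
\bibitem{AKtB} A. Ashikhmin, G. Kramer, and S. ten Brink, IEEE Trans. Inf. Theory \textbf{50}, 2657 (2004).
\bibitem{Prekopa} A. Pr\'ekopa, Acta Sci. Math. (Szeged) \textbf{34}, 335 (1973).
\bibitem{Conti} A. Conti, D. Panchenko, S. Sidenko, and V. Tralli, IEEE Trans. Inf. Theory \textbf{55}, 2766 (2009).
\bibitem{Alvarado} A. Alvarado, F. Br\"annstr\"om, E. Agrell, and T. Koch, IEEE Trans. Inf. Theory \textbf{60}, 1061 (2014).
\bibitem{Cover} T. M. Cover, IEEE Trans. Inf. Theory \textbf{18}, 2 (1972).
\bibitem{RU} T. Richardson and R. Urbanke, \emph{Modern Coding Theory} (Cambridge University Press, 2008).
\bibitem{Nishimori} H. Nishimori, \emph{Statistical Physics of Spin Glasses and Information Processing} (Oxford University Press, 2001).
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities} (Oxford University Press, 2013).
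\end{thebibliography}

\end{document}
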